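\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,bbm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\msg}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbbm{1}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\rd}{{\rm rd}}
\newcommand{\ag}{{\rm ag}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A computational obstruction to optimal learning}
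\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tournament procedures solve heavy-tailed learning problems with a sample size that is the \emph{sum} of two terms, one paying for the complexity of the class and the other for the confidence. We show that, subject to hardness assumptions from complexity theory, no polynomial-time procedure can do the same. This is true already for the convex hull of $d$ given functions, where least squares is a convex quadratic program. It remains true if the complexity term is replaced by any polynomial in $d$ and the confidence term is inflated by any power of $\log d$.

For procedures that return a linear combination of the functions, the only assumption is that {\sf NP} has no randomized quasi-polynomial algorithms. For arbitrary unrestricted procedures, the assumption is subexponential hardness of learning parity with noise. The obstruction appears for targets with $p$ bounded moments whenever $p<4$; given crude information on the covariance, it disappears at $p=4$. Under the first assumption we also show that subgaussian mean estimation with respect to a general norm is impossible in polynomial time.
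\end{abstract}

\section{Optimal procedures and efficient procedures}

A learning problem is a triplet $T=(F,X,Y)$, consisting of a known class of functions $F$ and an unknown random pair $(X,Y)$. Let $f^*$ minimize $\E(f(X)-Y)^2$ in $F$, and put $\xi=f^*(X)-Y$ and $\sigma=\|\xi\|_{L_2}$. A procedure sees $N$ independent copies of $(X,Y)$ and produces a function $\tilde f$. It performs with accuracy $\eps$ and confidence $1-\delta$ if, with probability at least $1-\delta$,
$$
\E\bigl((\tilde f(X)-Y)^2\,\big|\,\tilde f\bigr)\le \sigma^2+\eps .
$$
The procedure is \emph{proper} if $\tilde f\in F$, \emph{linear} if $\tilde f\in{\rm span}(F)$, and \emph{unrestricted} if $\tilde f$ may be any function.

Extending the median-of-means tournament of Lugosi and Mendelson \cite{LM-tour}, Mendelson \cite{Men} found a procedure that handles almost any triplet. For a convex class his result reads as follows. Set
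$$
L_T=\sup_{f\in F}\frac{\|\xi\cdot(f-f^*)\|_{L_2}}{\sigma\|f-f^*\|_{L_2}} .
$$
Under a uniform integrability condition, which follows from $L_4-L_2$ norm equivalence in ${\rm span}(F)$, it suffices to have
\begin{equation}\label{eq:benchmark}
N\gtrsim N_{\rm int}+N_{\rm ext}+\Bigl(\frac{L_T^2\sigma^2}{\eps}+1\Bigr)\log\Bigl(\frac2\delta\Bigr).
\end{equation}
Here $N_{\rm int}$ and $N_{\rm ext}$ are the first sample sizes at which
$$
\E\sup_u\Bigl|\frac1N\sum_{i=1}^N\eps_iu(X_i)\Bigr|\le c\sqrt\eps
\qquad{\rm and}\qquad
\E\sup_u\Bigl|\frac1N\sum_{i=1}^N\eps_i\xi_iu(X_i)\Bigr|\le c\eps,
$$
respectively. The $\eps_i$ are independent signs, the suprema are over $u\in F-f^*$ with $\|u\|_{L_2}\le\sqrt\eps$, and the constants depend on the integrability condition.

What makes \eqref{eq:benchmark} remarkable is that it is \emph{additive}. The classical way of reaching high confidence is to repeat a procedure $\log(2/\delta)$ times, and that multiplies the complexity by $\log(2/\delta)$. In \eqref{eq:benchmark} the confidence costs as much as it does for a single real parameter.

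Tournaments are not feasible algorithms, as their inventors point out \cite{LM-remark}, and neither are the sharper procedures that followed them \cite{BM,Men-new}. The question we address is whether this is a flaw of those particular procedures or a consequence of \eqref{eq:benchmark} itself.

A word on notation: $c,C,C_0$ are positive constants, $A\lesssim B$ stands for $A\le CB$, and $\E_v$ is the uniform average over $v$ in a finite set.

\subsection{Obstructions}

The notion of optimality in \cite{Men} rests on two kinds of obstruction. The statistical ones account for the terms in \eqref{eq:benchmark}. The geometric one forces the learner to leave $F$ when $F$ is not convex. It is natural to ask if there is a third, and if so, whether leaving $F$ removes it as well.

\subsubsection*{What is known}
In the simplest case there is none: Hopkins \cite{Hop} showed that the additive bound for mean estimation in the Euclidean norm is attainable in polynomial time. Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni \cite{CHKRT} obtained partial analogs for regression and covariance estimation, assuming that the moment bounds have sum-of-squares proofs. They also gave a mean estimator for general norms whose running time is polynomial in $1/\delta$. They asked whether high confidence creates a genuine tradeoff between efficiency and error, and offered a lower bound for low-degree tests as evidence against the median-of-means approach.

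More is known when an adversary corrupts the sample. There one has average-case hardness for sparse problems \cite{BB}. Hopkins and Li \cite{HL} related robust mean estimation to small-set expansion, and observed that a worst-case reduction calls for instances with a unique solution; that observation plays a central part here. To the best of our knowledge, hardness of the additive bound for uncorrupted independent data has not been derived from any worst-case assumption.

\subsubsection*{A computational obstruction}
\begin{framed}
We show that, subject to the assumptions below, \eqref{eq:benchmark} cannot be attained in polynomial time, even approximately, and even when $F$ is a simplex. In contrast to the geometric obstruction, this one applies to unrestricted procedures too.
\end{framed}

The idea is that a procedure which fails with a tiny probability must also succeed on very unlikely samples. We construct a legitimate learning problem that depends on the solution of a hard computational task. We cannot sample from it without knowing that solution, but we can produce one of its \emph{unlikely} samples, and the procedure's response to that sample solves the task.

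\section{The main result in detail}

The only class we need is the one from convex aggregation \cite{Tsy}:
$$
F_d=\Bigl\{\inr{t,\cdot}\ :\ t\in\R^d,\ t_i\ge0,\ \sum_{i=1}^dt_i\le1\Bigr\},\qquad d\ge2 .
$$
Fix a sufficiently large absolute constant $L$.

\begin{Definition}\label{def:family}
For $2\le p\le4$, let $\cT_{d,p}$ consist of the triplets $T=(F_d,X,Y)$ for which
\begin{description}
\item{$(1)$} $\|\inr{t,X}\|_{L_4}\le L\|\inr{t,X}\|_{L_2}$ for every $t\in\R^d$;
\item{$(2)$} $\|Y\|_{L_p}\le L$ and $L_T\le L$;
\item{$(3)$} $\|\xi\inr{t,X}\|_{L_2}\le L\sqrt d\,\|\inr{t,X}\|_{L_2}$ for every $t\in\R^d$.
\end{description}
\end{Definition}

Expanding in an orthonormal basis of ${\rm span}(F_d)$ and applying the Cauchy--Schwarz inequality gives $N_{\rm int}\lesssim d$ and $N_{\rm ext}\lesssim d^2/\eps$. Thus, by \eqref{eq:benchmark}, a sample of size $C(d^2+\log(2/\delta))/\eps$ suffices throughout $\cT_{d,p}$.

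A procedure is given the sample, $\eps$ and $\delta$. To strengthen the lower bounds, we also give it a matrix $\Sigma_0$ satisfying $\frac12\Sigma_0\preceq\E XX^{\top}\preceq2\Sigma_0$, in the spirit of the distance oracle of \cite{BM}. Procedures may be randomized. A linear procedure is \emph{efficient} if, on rational inputs, it computes its coefficient vector in polynomial time. An unrestricted procedure is efficient if $\tilde f(x)$ can be computed in polynomial time from the input, the procedure's random bits and $x$.

\begin{Definition}
A procedure has \emph{overhead} $\Gamma(d)$ in $\cT_{d,p}$ if there is an integer $C\ge1$ such that for all $d\ge2$, $0<\eps,\delta<1$ and $T\in\cT_{d,p}$, it performs with accuracy $\eps$ and confidence $1-\delta$ whenever
\begin{equation}\label{eq:overhead}
N\ge\frac{d^{\,C}+\Gamma(d)\log(2/\delta)}{\eps}.
\end{equation}
\end{Definition}

Any procedure that attains \eqref{eq:benchmark} has a constant overhead. As $C$ is arbitrary, having a constant overhead is a far weaker requirement than \eqref{eq:benchmark}.

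We use two hardness assumptions. The first is customary in hardness of approximation.

\begin{Assumption}\label{ass:NP}
Satisfiability of circuits of size $n$ cannot be decided, with bounded error, in randomized time $\exp((\log n)^{O(1)})$.
\end{Assumption}

There are known barriers to basing hardness of unrestricted learning on {\sf NP}-hardness \cite{ABX}, and for unrestricted procedures we turn to learning parity with noise. Draw $x\in\F_2^n$ uniformly. A \emph{noisy parity sample} is a pair $(\zeta,\inr{\zeta,x}+e)$, where $\zeta\in\F_2^n$ is uniform and the independent bit $e$ equals $1$ with probability $1/8$.

\begin{Assumption}\label{ass:LPN}
There is some $2/3<\alpha_0<1$ such that no randomized algorithm running in time $2^{n^{\alpha_0}}$ can, for all large $n$, distinguish independent noisy parity samples (with a common $x$) from uniform samples with advantage $1/2$.
\end{Assumption}

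The best known algorithms take time $2^{\Theta(n/\log n)}$, see \cite{BKW}.

\begin{framed}
\begin{Theorem}\label{thm:main}
Let $2\le p<4$, and for $0<\alpha<1$ set $\Gamma_\alpha(d)=\exp((\log d)^\alpha)$.
\begin{description}
\item{$(1)$} Under Assumption \ref{ass:NP}, for every $\alpha<1$ there is no efficient linear procedure with overhead $\Gamma_\alpha$ in $\cT_{d,p}$.
\item{$(2)$} Under Assumption \ref{ass:LPN}, for every $\alpha<\alpha_0-2/3$ there is no efficient unrestricted procedure with overhead $\Gamma_\alpha$ in $\cT_{d,p}$.
\end{description}
\end{Theorem}
\end{framed}

The next proposition locates the difficulty. Its first part shows that the problems in $\cT_{d,p}$ are easy once additivity is given up. Its second part shows that the range of $p$ in Theorem \ref{thm:main} is sharp. Both follow from known methods, and are proved in Appendix \ref{sec:positive}.

\begin{Proposition}\label{prop:positive}
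There are efficient proper procedures with overhead $O(d^2)$ in $\cT_{d,2}$, and with overhead $O(1)$ in $\cT_{d,4}$.
\end{Proposition}

\begin{Remark}
In the hard instances $N$, $1/\eps$ and $\log(1/\delta)$ are all polynomial in $d$. The construction uses the fact that $L_T$ controls the noise only in the directions $F-f^*$, whereas for $p=4$ H\"older's inequality controls it in every direction. In particular, we make no claim on regression in the whole of $\R^d$, nor on the case $p=4$ when $\Sigma_0$ is not given.
\end{Remark}

\subsection{Example -- mean estimation in a general norm}

Let $\|\cdot\|$ be a norm on $\R^d$, let $X$ be a random vector with mean $\mu$, and put $R^2=\sup{\rm Var}\inr{u,X}$, the supremum being over the dual unit ball. Lugosi and Mendelson \cite{LM-norms} constructed an estimator whose error, with probability $1-\delta$, is at most a term that does not depend on $\delta$ plus $CR\sqrt{\log(2/\delta)/N}$. The former term is always $\lesssim R\sqrt{d/N}$. When the dual ball has an efficient separation oracle, the algorithm of \cite{CHKRT} achieves an estimate of this type in time ${\rm poly}(N,d,1/\delta)$. We show that polynomial time is impossible, for a norm that can be evaluated in linear time.

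\begin{Theorem}\label{thm:mean}
On $\sqrt d\times\sqrt d$ arrays let $\|x\|=\sum_i\max_j|x_{ij}|$. Under Assumption \ref{ass:NP}, for every $C\ge1$ and $\alpha<1$ there is no polynomial-time estimator $\tilde\mu$ that satisfies
$$
\|\tilde\mu-\mu\|\le R\sqrt{\frac{d^{\,C}+\Gamma_\alpha(d)\log(2/\delta)}{N}}\quad{\rm with\ probability\ at\ least\ }1-\delta
$$
for all finitely supported $X$ and all $N\ge d^{\,C}+\Gamma_\alpha(d)\log(2/\delta)$.
\end{Theorem}

\section{The construction in detail}\label{sec:construction}

All three lower bounds come from one construction. It has two components: a \emph{label system}, which encodes a circuit, and a \emph{source}, which carries the signal.

\subsubsection*{The label system}

Let $\cC$ be a Boolean circuit. Some groups of its input bits are called \emph{words}; each has fewer than $\log_2q$ bits and is identified with an element of the prime field $\F=\F_q$. Let $\cS$ be a nonempty family of sets of words, each of cardinality at most $k$, where $k\ge1$. For an input $x$ and $S\in\cS$, let $x_S\in\F^S$ be the values of the words in $S$. Let $2^\nu$ be the first power of two exceeding the total number of inputs, gates and words.

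A label system consists of the following objects:
\begin{description}
\item{$\bullet$} a finite set $V$ of \emph{views}, a finite set $W$ of \emph{points}, and a map $S:V\to\cS$;
\item{$\bullet$} for each view $v$, a map $\tau\mapsto\iota_v(\tau)\in W$ on a fixed finite set of parameters $\tau$;
\item{$\bullet$} for each view $v$, a set $A_v$ of \emph{labels}. A label $a$ assigns a value $a(\tau)\in\F$ to each parameter, and has a \emph{reading} $\rd(v,a)\in\F^{S(v)}$.
\end{description}
Throughout, $v$ and $\tau$ are independent and uniform, and $w=\iota_v(\tau)$. For an array $u=(u_{v,a})_{v\in V,a\in A_v}$ write $u_v=(u_{v,a})_{a\in A_v}$, and for $b\in\F$ and $\omega\in\F^S$ define
\begin{align*}
M_Su(w,b,\omega)&=\E\Bigl(\sum_{a\in A_v}u_{v,a}\IND_{\{a(\tau)=b,\ \rd(v,a)=\omega\}}\,\Big|\,w,\ S(v)=S\Bigr),\\
M_Su(w,b)&=\sum_\omega M_Su(w,b,\omega),\qquad Mu(w,b)=\E_SM_Su(w,b).
\end{align*}

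\begin{Theorem}\label{thm:labels}
There is an absolute constant $C_0$ such that if $0<\gamma\le1/2$ and $q\ge(k\nu/\gamma)^{C_0}$, one can construct a label system in time polynomial in $d_0=|\cS|q^{C_0k\nu^4}$, with $|V|$, $|W|$ and $\sum_v|A_v|$ at most $d_0$, that has these properties.
\begin{description}
\item{$(1)$} $S(v)$ and $w$ are independent and uniformly distributed.
\item{$(2)$} If $\cC$ has exactly one satisfying input $x$, there are $g:W\to\F$ and labels $a_v^*\in A_v$ with $a_v^*(\tau)=g(\iota_v(\tau))$ for all $\tau$ and $\rd(v,a_v^*)=x_{S(v)}$. For every other $a\in A_v$,
$$
\ag(v,a):=Pr_\tau\bigl(a(\tau)=a_v^*(\tau)\bigr)\le\gamma .
$$
\item{$(3)$} In that case, every nonnegative array $u$ satisfies
\begin{equation}\label{eq:soundness}
\E_w\sum_{b\ne g(w)}Mu(w,b)^2\le\gamma\,\E_v\|u_v\|_1^2 .
\end{equation}
If $\cC$ is unsatisfiable, \eqref{eq:soundness} holds with the sum taken over all $b\in\F$.
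\end{description}
\end{Theorem}

The meaning of \eqref{eq:soundness} is that the views through a point can agree only on the correct value. Let $u^*$ be the array that equals $1$ at the pairs $(v,a_v^*)$ and $0$ elsewhere, so that
\begin{equation}\label{eq:Mstar}
M_Su^*(w,b,\omega)=\IND_{\{b=g(w),\ \omega=x_S\}} .
\end{equation}
From here on, ``satisfiable" means having exactly one satisfying input. We analyse only circuits that have at most one.

\subsubsection*{The source}

\begin{Definition}\label{def:source}
Let $B\ge3$ and $\Lambda\ge1$ be integers and let $\eta>0$. A \emph{source} is a random pair $(\phi,y)$, where $y\in\{-1,1\}$ and $\phi=(\phi_S)_{S\in\cS}$ is a family of functions $\phi_S:\F^S\to[-B,B]$, such that:
\begin{description}
\item{$(a)$} $\E y\phi_S(\omega)=0$ for every $S$ and $\omega$.
\item{$(b)$} $\|\sum_\omega c_\omega\phi_S(\omega)\|_{L_4}\le\Lambda\|c\|_2$ for every $S$ and every real vector $c$.
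\item{$(c)$} If $x$ satisfies $\cC$, put $\Phi=\E_S\phi_S(x_S)$ and $\cB=\{|\Phi|>1\}$. Then $Pr(\cB)\le\eta$, $\E y\Phi\IND_{\cB^c}\ge1/2$, and the law of $(y,\Phi,\phi_S(x_S))$ does not depend on $S$.
\end{description}
\end{Definition}

Thus $\Phi$ is well correlated with $y$ on most of the space, and the rare event $\cB$ cancels that correlation exactly.

\subsubsection*{The learning problem}

Fix an integer $s\ge1$ with $4s/(s+1)\ge p$. Set $\gamma=1/(64B^2)$, let $q$ be the smallest prime allowed in Theorem \ref{thm:labels}, and put
$$
h=\lceil\sqrt q\rceil,\qquad \beta=h\Lambda|W|,\qquad \pi=\beta^{-4s},\qquad\lambda^2=\pi/q .
$$
Let $d\ge\max\{d_0,\beta^2\}$, and regard arrays as vectors in $\R^d$ by adding zeros. It is convenient to use the pairing $[u,z]=\E_v\sum_au_{v,a}z_{v,a}$. On such vectors $F_d$ consists of the functions $[u,\cdot]$ with $u\ge0$ and $\E_v\|u_v\|_1\le1$. Define
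\begin{align*}
\Delta(u)&=B^2\,\E_{S,w}\sum_b\bigl(M_Su(w,b)-Mu(w,b)\bigr)^2,\\
\tn u^2&=\E_v\|u_v\|_2^2+\E_v\Bigl(\sum_au_{v,a}\Bigr)^2+\E_{S,w}\sum_{b,\omega}M_Su(w,b,\omega)^2+\Delta(u).
\end{align*}
Since $1/n$ is the sum of $n$ copies of $(1/n)^2$, the form $\tn u^2$ is an explicit sum of $d^{O(1)}$ squares of rational linear forms. Multiplying these by independent signs and adding up gives a random array $G$ with
$$
\E[u,G]^2=\tn u^2\quad{\rm and}\quad\E[u,G]^4\le3\tn u^4 .
$$
Next, draw $w\in W$ and $b\in\F$ uniformly, independently of each other and of $(\phi,y)$, and define a random array $Z$ by
$$
[u,Z]=\E_S\sum_\omega M_Su(w,b,\omega)\,\phi_S(\omega).
$$
If $\cC$ is satisfiable then $[u^*,Z]=\IND_{\{b=g(w)\}}\Phi$. In that case let $O=\{b=g(w)\}\cap\cB$, and otherwise let $O=\emptyset$. Set $\varrho=B^{-2}$ on $O$ and $\varrho=1$ elsewhere.

\begin{framed}
\begin{Definition}
Under $\PP_0$, with probability $1-\pi$ an observation is \emph{passive}: $X=G$ and $Y$ is an independent symmetric sign. With probability $\pi$ it is \emph{active}:
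$$
X=h\beta^{s-1}Z,\qquad Y=\beta^{s+1}y .
$$
The measure $\PP$ is obtained by multiplying the active part of $\PP_0$ by the density $\varrho$, and raising the weight of the passive part to $\pi_0=1-\pi\E\varrho\in[1/2,1]$.
\end{Definition}
\end{framed}

Given access to the source, one can sample from $\PP_0$ in time $d^{O(1)}$ without knowing $x$ or $g$. (Here and below we ignore the exponentially small error of simulating rational probabilities with fair coins.) The learning problem is $\PP$, and expectations involving $X$ or $Y$ are always taken with respect to $\PP$.

\section{Proof of Theorem \ref{thm:main}}

The argument has four steps. Section \ref{sec:algebra} builds the label system. Section \ref{sec:moments} shows that $\PP$ belongs to $\cT_{d,p}$; the crucial point there is that suppressing the single event $O$ controls the noise in \emph{all} the directions $F_d-f^*$. Section \ref{sec:transfer} shows that a procedure with a small overhead solves the problem $\PP$ even when fed a sample from $\PP_0$. Finally, in Section \ref{sec:together} we choose the circuit and the source.

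\subsection{An algebraic interlude}\label{sec:algebra}

The proof of Theorem \ref{thm:labels} uses familiar tools from the theory of probabilistically checkable proofs: arithmetization by partial sums \cite{LFKN,BFL} and a low-degree test. It is related to the canonical proofs of \cite{DGG} and the decodable proofs of \cite{DH}. We give the details because we need the \emph{entire} function $g$ to be unique, and not only the input it encodes. The one external fact is the Arora--Sudan theorem in its list-decoding form.

\begin{Theorem}\label{thm:AS}\cite{AS}
There is an absolute constant $C$ for which the following holds. Let $m,D\ge2$, $0<\gamma'\le1/2$ and $q\ge(mD/\gamma')^C$. For every $f:\F^m\to\F$ there is a set $\cL$ of at most $(\gamma')^{-C}$ polynomials of degree at most $D$ with this property: if each line $\ell$ is assigned a polynomial $f_\ell$ on $\ell$ of degree at most $D$, then for a uniform line $\ell$ and a uniform point $w\in\ell$,
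$$
Pr\bigl(f_\ell(w)=f(w),\ {\rm and}\ f(w)\ne P(w)\ {\rm for\ every}\ P\in\cL\bigr)\le\gamma' .
$$
\end{Theorem}

Since $\cL$ depends only on $f$, the same bound holds for random assignments $f_\ell$.

\begin{proof}[Proof of Theorem \ref{thm:labels}]
\emph{Step 1: identities with a unique solution.} Introduce unknowns $\mathsf x_i\in\F$, $i\in\{0,1\}^\nu$: one for each input, gate and word, the unknown $\mathsf x_0=1$, and dummies. Each $\mathsf x_i$ with $i\ne0$ gets one equation of degree at most two. It says that an input is Boolean, that a gate or a word has the right value, or that a dummy is $0$. One more equation says that the output is $1$. Homogenizing with $\mathsf x_0$ yields a system
$$
\sum_{i,j\in\{0,1\}^\nu}c(i,j,e)\,\mathsf x_i\mathsf x_j=0,\qquad e\in\{0,1\}^\nu,
$$
whose solutions with $\mathsf x_0=1$ are in bijection with the satisfying inputs of $\cC$. Extend $c$ multilinearly to $\F^{3\nu}$.

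Let $m=3\nu+1$, $W=\F^m$ and $D=8\nu$. Write $z=(z_0,z')$, where $z'=(z_1,\dots,z_{3\nu})=(i,j,e)$, and let $z'_{l\to t}$ be $z'$ with its $l$-th coordinate replaced by $t$. For $P:W\to\F$ put $P_l(z')=P(l,z')$, and let $E_0,\dots,E_{2\nu+1}$ be the Lagrange polynomials of the nodes $0,\dots,2\nu+1$. Consider the identities
\begin{equation}\label{eq:identities}
\begin{aligned}
&P(z)=\textstyle\sum_lE_l(z_0)P_l(z'),\qquad P_0(i,j,e)=P_0(i,0,0),\qquad P_0(0)=1,\\
&P_0(z')=(1-z_l)P_0(z'_{l\to0})+z_lP_0(z'_{l\to1})\qquad(1\le l\le\nu),\\
&P_1(i,j,e)=c(i,j,e)P_0(i,0,0)P_0(j,0,0),\\
&P_{l+1}(z')=P_l(z'_{l\to0})+P_l(z'_{l\to1})\qquad(1\le l\le2\nu),\qquad P_{2\nu+1}(z')=0 .
\end{aligned}
\end{equation}
If they hold for every $z$, then $P_0$ is the multilinear extension of some $(\mathsf x_i)$ with $\mathsf x_0=1$, and it determines $P_1,\dots,P_{2\nu+1}$ and $P$. The function $P_{2\nu+1}$ is the multilinear extension, in $e$, of the left-hand sides of the system, so it vanishes exactly when $(\mathsf x_i)$ is a solution. Hence no function satisfies \eqref{eq:identities} if $\cC$ is unsatisfiable, and exactly one, denoted by $g$, if $\cC$ is satisfiable. The degree of $g$ is at most $(2\nu+1)+5\nu\le D$, and the value of each word is the value of $g$ at a fixed point of $W$.

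\emph{Step 2: views and labels.} A view is a tuple $v=(S,z,w_1,w_2)\in\cS\times W^3$, and $S(v)=S$. Checking \eqref{eq:identities} at $z$ and reading the words in $S$ involves the values of $P$ at points $z^1,\dots,z^{k'}$ that depend only on $(S,z)$, with $k'\le k+14\nu$. Let $\mathsf c:\F\to W$ be the curve of degree less than $k'$ with $\mathsf c(l)=z^l$. The parameters are the triples $\tau=(\tau_0,\tau_1,\tau_2)\in\F^3$ with $(\tau_1,\tau_2)\ne0$, and
$$
\iota_v(\tau)=\mathsf c(\tau_0)+\tau_1w_1+\tau_2w_2 .
$$
A label is a polynomial $a$ of degree at most $k'D$ in $\tau_0$ and total degree at most $D$ in $(\tau_1,\tau_2)$, such that \eqref{eq:identities} holds at $z$ when each $P(z^l)$ is replaced by $a(l,0,0)$. Its reading consists of those values $a(l,0,0)$ that correspond to the words in $S$.

A label has $O(k\nu^4)$ coefficients, which gives the bounds on the size and the time. Given $(S,z,\tau)$ the point $w$ is uniform, proving $(1)$. By the Schwartz--Zippel lemma, two distinct polynomials with these degrees agree on at most a fraction $\gamma''=2(k+14\nu+1)D/q$ of the parameters. As $\gamma''\le\gamma$, $(2)$ holds with $a_v^*=g\circ\iota_v$.

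\emph{Step 3: agreement on wrong values.} Let $f:W\to\F$ differ from $g$ at every point; if $\cC$ is unsatisfiable, let $f$ be arbitrary. Put $\mathsf p_v=\max_{a\in A_v}Pr_\tau(a(\tau)=f(w))$, attained at a label $a_v$. Views without labels have $\mathsf p_v=0$ and are ignored. We claim that
\begin{equation}\label{eq:value}
\E_v\mathsf p_v\le\gamma^2/4 .
\end{equation}
Apply Theorem \ref{thm:AS} with $\gamma'=\gamma^2/8$. The pair $(\tau_1,\tau_2)$ may be generated as $e_1+te_2$, where $(e_1,e_2)$ is a uniform basis of $\F^2$ and $t\in\F$ is uniform. Given $(S,z,\tau_0,e_1,e_2)$, the map $t\mapsto\iota_v(\tau)$ is a uniformly distributed affine map, and is constant with probability $q^{-m}$. The restriction of $a_v$ to this line has degree at most $D$ and is determined before $t$ is drawn. Therefore, the probability that $a_v(\tau)=f(w)$ while $f(w)\ne P(w)$ for every $P\in\cL$ is at most $\gamma'+q^{-m}$.

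Now fix $P\in\cL$. If $P=g$ it never agrees with $f$. Otherwise $P$ violates one of the identities, which is a polynomial equation in $z$ of degree at most $3D$. Outside a fraction $3D/q$ of the views that identity fails at $z$, and then $P\circ\iota_v\notin A_v$, so that $P\circ\iota_v\ne a_v$. Thus $Pr(a_v(\tau)=P(w))\le3D/q+\gamma''$. Altogether
$$
\E_v\mathsf p_v\le\gamma'+q^{-m}+|\cL|(3D/q+\gamma''),
$$
and \eqref{eq:value} follows if $C_0$ is large enough.

\emph{Step 4: arbitrary weights.} Let $\tau,\tau'$ be independent parameters. Conditionally on them, $\iota_v(\tau)$ and $\iota_v(\tau')$ are uniform. They are also independent, unless $(\tau_1,\tau_2)$ and $(\tau_1',\tau_2')$ are proportional, which has probability $1/(q+1)$. Hence every mean-zero $\psi$ on $W$ satisfies $\E_v(\E(\psi(w)|v))^2\le\|\psi\|_{L_2}^2/q$.

Let $u\ge0$ with $\E_v\|u_v\|_1^2=1$, and set $\mathsf m(w)=\sum_bMu(w,b)=\E(\|u_v\|_1\,|\,w)$. Then $\E\mathsf m\le\|\mathsf m\|_{L_2}\le1$, and by duality $\|\mathsf m-\E\mathsf m\|_{L_2}\le q^{-1/2}$. Let $f(w)$ maximize $Mu(w,b)$ over the values $b$ that appear in \eqref{eq:soundness}, and put $\mathsf m_f(w)=Mu(w,f(w))\le\mathsf m(w)$. The left-hand side of \eqref{eq:soundness} is at most
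$$
\E\,\mathsf m\mathsf m_f\le\E\mathsf m_f+q^{-1/2}\le\E_v\|u_v\|_1\mathsf p_v+q^{-1/2}\le(\E_v\mathsf p_v)^{1/2}+q^{-1/2}\le\gamma .
$$
\end{proof}

\subsection{From labels to moments}\label{sec:moments}

In the satisfiable case let $\rho=B^{-2}$ on $\cB$ and $\rho=1$ elsewhere; thus $\varrho=\rho$ on $\{b=g(w)\}$. Note that $\rho\Phi^2\le1$ and $\rho|\Phi|\le1$. Since $\E y\Phi=0$,
$$
\theta:=\E\rho y\Phi=(1-B^{-2})\,\E y\Phi\IND_{\cB^c}\in[3/8,1].
$$
By the symmetry in Definition \ref{def:source}$(c)$, for every $S$,
\begin{equation}\label{eq:symmetry}
\E\rho y\phi_S(x_S)=\theta\qquad{\rm and}\qquad\E\rho\Phi\phi_S(x_S)=\E\rho\Phi^2\in[0,1].
\end{equation}

\begin{Lemma}\label{lem:Z}
For every array $u$,
$$
\|[u,Z]\|_{L_4}\le\Lambda|W|^{1/2}\tn u\qquad{\rm and}\qquad q\,\E\varrho[u,Z]^2\le5\bigl(\E_v\|u_v\|_1^2+\Delta(u)\bigr).
$$
\end{Lemma}

\begin{proof}
Given $(w,b)$, the $L_4$ norm of $[u,Z]$ is at most $\Lambda\E_S\|M_Su(w,b,\cdot)\|_2$. The third term of $\tn u^2$ bounds this by $\Lambda|W|^{1/2}\tn u$.

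For the second claim write $q\E\varrho[u,Z]^2=\E_w\sum_b\E(\varrho[u,Z]^2\,|\,w,b)$. We always have $|[u,Z]|\le B\cdot M|u|(w,b)$. By \eqref{eq:soundness}, the terms with $b\ne g(w)$ contribute at most $B^2\gamma\E_v\|u_v\|_1^2$. If $\cC$ is unsatisfiable this covers all the terms.

For $b=g(w)$, decompose
\begin{align*}
[u,Z]={}&Mu(w,b)\,\Phi+\E_S\bigl(M_Su(w,b)-Mu(w,b)\bigr)\phi_S(x_S)\\
&+\E_S\sum_{\omega\ne x_S}M_Su(w,b,\omega)\bigl(\phi_S(\omega)-\phi_S(x_S)\bigr).
\end{align*}
We bound the mean square of each term, with the weight $\rho\le1$. As $\rho\Phi^2\le1$, the first gives at most $\E_v\|u_v\|_1^2$. The second gives at most $\Delta(u)$. Only labels $a\ne a_v^*$ with $a(\tau)=a_v^*(\tau)$ appear in the third, so by the Jensen and Cauchy--Schwarz inequalities it gives at most
$$
4B^2\,\E_{v,\tau}\Bigl(\sum_{a\ne a_v^*}|u_{v,a}|\IND_{\{a(\tau)=a_v^*(\tau)\}}\Bigr)^2\le4B^2\gamma\,\E_v\|u_v\|_1^2 .
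$$
The total is at most $(3+13B^2\gamma)\E_v\|u_v\|_1^2+3\Delta(u)$, and $B^2\gamma=1/64$.
\end{proof}

The bound involves $\ell_1$ norms, and these are not controlled by $\tn\cdot$ in general. They are controlled in $F_d-f^*$ provided that $f^*$ uses at most one label of each view. That is why we must identify $f^*$ exactly.

\begin{Lemma}\label{lem:minimizer}
If $\cC$ is unsatisfiable then $\E Y[u,X]=0$ for every $u$, and $f^*=0$. If $\cC$ is satisfiable then $f^*=c^*[u^*,\cdot]$ for some $0<c^*\le1$, and $\E Y^2-\sigma^2\ge\lambda^2/30$.
\end{Lemma}

\begin{proof}
We have $\E Y[u,X]=h\sqrt\pi\,\E\varrho y[u,Z]$. In the unsatisfiable case this vanishes by Definition \ref{def:source}$(a)$. In the satisfiable case, for the same reason, only $b=g(w)$ contributes. For any function $\Xi$ of the source, the definition of $Z$ gives
\begin{equation}\label{eq:coordinate}
\E\,\IND_{\{b=g(w)\}}\Xi\,Z_{v,a}=\frac{\ag(v,a)}{q}\,\E\,\Xi\,\phi_{S(v)}(\rd(v,a)),
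\end{equation}
where $\ag(v,a_v^*)=1$. Put $\lambda'=h\sqrt\pi/q\in[\lambda,2\lambda]$. Taking $\Xi=\rho y$ and using \eqref{eq:symmetry},
$$
\E YX_{v,a_v^*}=\lambda'\theta,\qquad{\rm and}\qquad|\E YX_{v,a}|\le\lambda'\gamma B\quad{\rm for}\ a\ne a_v^* .
$$
By \eqref{eq:Mstar}, $M_Su^*(w,b)$ does not depend on $S$, so polarizing $\tn\cdot^2$ gives
$$
\E[u^*,G]G_{v,a}=\IND_{\{a=a_v^*\}}+1+\ag(v,a)\IND_{\{\rd(v,a)=x_{S(v)}\}} .
$$
The active part of $\E[u^*,X]X_{v,a}$ is $h^2\beta^{-2s-2}\le1$ times \eqref{eq:coordinate}, with $\Xi=\rho\Phi$. By \eqref{eq:symmetry} there is a number $\kappa\in[3/2,4]$, the same for every $v$, such that
$$
\E[u^*,X]X_{v,a_v^*}=\kappa,\qquad{\rm and}\qquad\E[u^*,X]X_{v,a}\ge\pi_0-\gamma B\ge\frac14\quad{\rm for}\ a\ne a_v^* .
$$
Set $c^*=\lambda'\theta/\kappa\le1$. Then $\E(c^*[u^*,X]-Y)X_{v,a}$ vanishes for $a=a_v^*$, and for the other labels it is at least $\lambda'(3/128-\gamma B)>0$. By convexity, $c^*u^*$ minimizes the risk among all $u\ge0$, and in particular in $F_d$. Finally,
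$$
\E Y^2-\sigma^2=(\lambda'\theta)^2/\kappa\ge9\lambda^2/256\ge\lambda^2/30 .
$$
\end{proof}

\begin{Theorem}\label{thm:valid}
Under $\PP$ the triplet $(F_d,X,Y)$ belongs to $\cT_{d,p}$. Moreover, $\frac12\tn u^2\le\E[u,X]^2\le2\tn u^2$ for every $u$, so a valid $\Sigma_0$ can be computed from the label system.
\end{Theorem}

\begin{proof}
The passive part shows that $\E[u,X]^2\ge\frac12\tn u^2$ and $\sigma^2\ge1/2$. By Lemma \ref{lem:Z} and the choice of $\beta$,
$$
\E[u,X]^4\le3\tn u^4+h^4\beta^{-4}\Lambda^4|W|^2\tn u^4\le4\tn u^4 .
$$
This gives the upper bound on $\E[u,X]^2$, and norm equivalence with constant $2$. Also, $\E|Y|^{4s/(s+1)}\le1+\pi\beta^{4s}=2$, so $\|Y\|_{L_p}\le\sqrt2$.

Since $\|f^*\|_{L_2}\le\|Y\|_{L_2}$, norm equivalence implies $\E(f^*)^2[u,X]^2\lesssim\tn u^2$. Therefore,
\begin{equation}\label{eq:multiplier}
\E\xi^2[u,X]^2\lesssim\tn u^2+\E Y^2[u,X]^2\lesssim\tn u^2+h^2\,\E\varrho[u,Z]^2 .
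\end{equation}
By the first part of Lemma \ref{lem:Z}, the last term is at most $\beta^2\tn u^2\le d\tn u^2$. This is Condition $(3)$ of Definition \ref{def:family}.

It remains to bound $L_T$. Let $[u,\cdot]=f-f^*$ for some $f\in F_d$. By Lemma \ref{lem:minimizer}, each $u_v$ has at most one negative coordinate. Hence
$$
\|u_v\|_1\le\Bigl|\sum_au_{v,a}\Bigr|+2\|u_v\|_2,\qquad{\rm and}\qquad\E_v\|u_v\|_1^2\le5\tn u^2 .
$$
As $h^2\le4q$, the second part of Lemma \ref{lem:Z} and \eqref{eq:multiplier} show that $\E\xi^2[u,X]^2\lesssim\E[u,X]^2$, with an absolute constant.
\end{proof}

\subsection{From unlikely samples to typical ones}\label{sec:transfer}

\begin{Lemma}\label{lem:transfer}
Let $\PP_0$ and $\PP$ be probability measures on a finite set, with $\PP_0\le\PP$ outside a set $O$, $\PP_0\le B^2\PP$ on $O$, and $\PP_0(O)\le\eta_0$. Put $\delta=2^{-\lceil20N\eta_0\log_2B\rceil-4}$. Then $\PP^N({\cal A})\le\delta$ implies $\PP_0^N({\cal A})\le1/6$. The event ${\cal A}$ may also depend on independent randomness.
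\end{Lemma}

\begin{proof}
By Markov's inequality, with $\PP_0^N$-probability at least $9/10$ at most $10N\eta_0$ of the points fall in $O$. On that event $\PP_0^N\le B^{20N\eta_0}\PP^N$. Hence $\PP_0^N({\cal A})\le1/10+1/16$.
\end{proof}

Note that $\log(2/\delta)\le20N\eta_0\log_2B+6$.

\begin{Theorem}\label{thm:simulation}
Consider a procedure with overhead $\Gamma=\Gamma(d)\le d$ in $\cT_{d,p}$, and assume that
\begin{equation}\label{eq:eta}
\Gamma\eta\log_2B\le10^{-7}.
\end{equation}
Set $\eps=10^{-5}\lambda^2$ and $N=10d^{\,C}/\eps=d^{O(1)}$, with $C$ as in \eqref{eq:overhead}, and let $\delta$ be as in Lemma \ref{lem:transfer} for $\eta_0=\eta\lambda^2$. Run the procedure on $N$ independent observations from $\PP_0$. Then with probability at least $5/6$, its output has excess risk at most $\eps$ under $\PP$. If $\cC$ is satisfiable, such an output satisfies
\begin{equation}\label{eq:gain}
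\E\bigl(2Y\tilde f(X)-\tilde f^2(X)\bigr)\ge\lambda^2/31 .
\end{equation}
\end{Theorem}

\begin{proof}
View $\PP_0$ and $\PP$ as laws of all the variables used to generate an observation. An observation is active and in $O$ with $\PP_0$-probability at most $\pi\eta/q=\eta_0$, so Lemma \ref{lem:transfer} applies. By \eqref{eq:eta},
$$
d^{\,C}+\Gamma\log(2/\delta)\le d^{\,C}+N\eps/5+6d\le N\eps .
$$
Thus \eqref{eq:overhead} holds, and by Theorem \ref{thm:valid} the excess risk exceeds $\eps$ with $\PP^N$-probability at most $\delta$. The first claim follows from Lemma \ref{lem:transfer}, and the second from Lemma \ref{lem:minimizer}.
\end{proof}

\subsection{Putting it all together}\label{sec:together}

\subsubsection*{Linear procedures}

By the Valiant--Vazirani theorem \cite{VV}, satisfiability reduces in randomized polynomial time to distinguishing unsatisfiable circuits from those with exactly one satisfying input. To contradict Assumption \ref{ass:NP}, it suffices to do the latter with bounded error in time $\exp(\nu^{O(1)})$, for large $\nu$.

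Use no words, so that $\cS=\{\emptyset\}$, $k=1$, $\Delta=0$, and $\phi=\Phi$ is a real number. Fix an integer $j$ with $(j+5)\alpha<j$, and set $B=2^{\nu^j}$ and $d=4^{\nu^{j+5}}$. Let $y$ be a symmetric sign, and independently of $y$ let
$$
y\phi=\begin{cases}1&\mbox{with probability }1-1/B,\\-(B-1)&\mbox{with probability }1/B .\end{cases}
$$
This is a source with $\eta=1/B$ and $\Lambda=B$. Since $\log q\lesssim\nu^j$, for large $\nu$ we have $\sqrt d\ge\max\{d_0,\beta\}$ and $\Gamma_\alpha(d)\le\sqrt B$. In particular, $\Gamma_\alpha(d)\eta\log_2B\to0$.

Given an efficient linear procedure with overhead $\Gamma_\alpha$, run it as in Theorem \ref{thm:simulation}. This takes time $d^{O(1)}=\exp(\nu^{O(1)})$. Suppose that the output $[\tilde u,\cdot]$ has excess risk at most $\eps$. If $\cC$ is unsatisfiable, Lemma \ref{lem:minimizer} and Theorem \ref{thm:valid} give
$$
\tn{\tilde u}^2\le2\E[\tilde u,X]^2\le2\eps<(\lambda/200)^2 .
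$$
If $\cC$ is satisfiable then $\E Y[u,X]=\lambda'\theta\,\E_wMu(w,g(w))\le2\lambda\tn u$ for every $u$, and \eqref{eq:gain} forces $\tn{\tilde u}\ge\lambda/124$. Computing $\tn{\tilde u}^2$ therefore decides between the two cases with probability at least $5/6$. This proves the first part of Theorem \ref{thm:main}.\qed

\subsubsection*{Mean estimation}

To prove Theorem \ref{thm:mean}, keep the same label system and source. Let $\PP_0$ generate the array $yZ/|V|$, padded with zeros to size $\sqrt d\times\sqrt d$, with a row for each view. Obtain $\PP$ by multiplying by $\varrho$ and placing the missing mass at the origin.

The dual unit ball is $\{u:\max_v\|u_v\|_1\le1\}$. By Lemma \ref{lem:Z}, under $\PP$ we have $R^2\le5/q$. If $\cC$ is unsatisfiable then $\mu=0$, and otherwise
$$
\|\mu\|\ge\E\varrho y[u^*,Z]=\theta/q\ge3/(8q).
$$
Apply Lemma \ref{lem:transfer} with $\eta_0=\eta/q$ and $N=\lceil qd^{\,C+1}\rceil$. Then $d^{\,C}+\Gamma_\alpha(d)\log(2/\delta)=o(N/q)$ as $\nu\to\infty$. Hence, on a sample from $\PP_0$, the estimator satisfies $\|\tilde\mu-\mu\|=o(1/q)$ with probability at least $5/6$. Comparing $\|\tilde\mu\|$ with $1/(5q)$ decides whether $\cC$ is satisfiable.\qed

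\subsubsection*{Unrestricted procedures}

With the previous source the sign of $Y$ can usually be read off an active $X$, so a nonlinear predictor has an easy task. We now hide that sign behind a noisy parity, and show that any function satisfying \eqref{eq:gain} reveals a secret message. The use of noisy parity as a source of hardness for agnostic learning goes back to \cite{KKMS}, and the interpolation step below follows an idea of Daniely \cite{Dan}.

Let $n$ be large, $K=\lceil n^{2/3}\rceil$ and $r=\lceil(2Kn^\alpha)^{1/2}\rceil<K$. Set $B=K^{3r}$ and $\eta=2\exp(-n^\alpha)$.

\emph{Parity as a local average.} For $\chi\in\{-1,1\}^K$, the product $\prod_i\chi_i$ is a function of $\sum_i\chi_i$. The sum takes at most $r+1$ values in $[-r,r]$, at mutual distances at least $2$. Lagrange interpolation gives a polynomial $Q$ of degree at most $r$, bounded by $(r+1)K^r$ on $[-K,K]$, with
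$$
Q\Bigl(\sum_i\chi_i\Bigr)=\prod_i\chi_i\qquad{\rm whenever}\quad\Bigl|\sum_i\chi_i\Bigr|\le r .
$$
By Hoeffding's inequality, this condition fails for a uniform $\chi$ with probability at most $\eta$. Expand $Q(\sum_i\chi_i)=\sum_{|J|\le r}c_{|J|}\prod_{i\in J}\chi_i$, where $|c_j|\le(r+1)K^r$. For $I\subset\{1,\dots,K\}$ of cardinality $r$, set
$$
\Psi\bigl((\chi_i)_{i\in I}\bigr)=\sum_{J\subset I}c_{|J|}\binom K{|J|}\binom r{|J|}^{-1}\prod_{i\in J}\chi_i .
$$
The function $\Psi$ is symmetric, $|\Psi|\le2^r(r+1)K^{2r}\le B$, and its average over $I$ is $Q(\sum_i\chi_i)$.

\emph{The circuit.} We are given samples that are either noisy parity samples with a secret $x$, or uniform. Let $\ell=r^2\lceil\log n\rceil\le n$ and draw a uniform message $\msg\in\F_2^\ell$. Take $n^2$ of the samples $(\zeta,o)$, and for each one draw a uniform $\zeta'\in\F_2^\ell$ and write down the equation
$$
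\inr{\zeta,x'}+\inr{\zeta',\msg'}=o+\inr{\zeta',\msg}
$$
in the unknowns $(x',\msg')$. The circuit $\cC$ accepts $(x',\msg')$ if at least $3/4$ of the equations hold. Split $x'$ into $K$ words $x'_1,\dots,x'_K$ of almost equal lengths, and split $\msg'$ into words of length $r$. All the words have at most $r<\log_2q$ bits. A member $S$ of $\cS$ consists of the words $(x_i')_{i\in I}$ for a set $I$ of cardinality $r$, together with all the words of $\msg'$.

In the noisy parity case, with probability $1-o(1)$ the only satisfying input is $(x,\msg)$ and every word $x_i$ is nonzero. Indeed, any other input satisfies each equation independently with probability $1/2$, so Hoeffding's inequality and the union bound apply; and each $x_i$ has at least $n^{1/3}/2$ bits.

\emph{The source.} Take a fresh sample $(\zeta,o)$, split $\zeta$ in the same way as $x$, and draw a fresh uniform function $H:\F_2^\ell\to\{-1,1\}$. Set
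$$
y=(-1)^oH(\msg),\qquad\phi_S\bigl((x_i')_{i\in I},\msg'\bigr)=H(\msg')\,\Psi\Bigl(\bigl((-1)^{\inr{\zeta_i,x_i'}}\bigr)_{i\in I}\Bigr),
$$
and let $\phi_S$ vanish on elements of $\F^S$ that do not represent bit strings of the right lengths.

Let us verify Definition \ref{def:source} in the noisy parity case, conditionally on $x$, $\msg$ and $\cC$ in the above event. The signs $\chi_i=(-1)^{\inr{\zeta_i,x_i}}$ are independent and symmetric, and $\E((-1)^o|\zeta)=\frac34\prod_i\chi_i$. Condition $(a)$ follows by averaging over a word $\zeta_i$ with $i\notin I$. Khintchine's inequality in $H$, followed by the Cauchy--Schwarz inequality over the at most $2^{r^2}$ values of $(x_i')_{i\in I}$, gives $(b)$ with $\Lambda=2^{r^2}B$. Finally, $\Phi=H(\msg)Q(\sum_i\chi_i)$. Hence $\cB$ depends only on $\zeta$, $Pr(\cB)\le\eta$, and
$$
\E y\Phi\IND_{\cB^c}\ge\tfrac34(1-2\eta)\ge\tfrac12 .
$$
The symmetry required in $(c)$ holds because the $\chi_i$ are exchangeable.

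We have $\nu\lesssim\log n$, $k\lesssim r\log n$ and $\log q\lesssim r\log n$. It follows that $\log\beta\lesssim r^2$ and $\log d_0\lesssim r^2\log^6n$, and we may take $d=2^{\lceil r^2\log^7n\rceil}$. Since $r^2\lesssim n^{2/3+\alpha}$ and $2/3+\alpha<\alpha_0<1$,
\begin{equation}\label{eq:parameters}
\log d=o(n^{\alpha_0}),\qquad\Gamma_\alpha(d)\eta\log_2B\to0,\qquad2^{-\ell}=o(\lambda^4),
\end{equation}
where the last relation holds because $\log(1/\lambda)\lesssim sr^2$.

\emph{The distinguisher.} Suppose that there is an efficient unrestricted procedure with overhead $\Gamma_\alpha$. Run it as in Theorem \ref{thm:simulation}; generating its input does not require knowledge of $x$. Fix the output $\tilde f$. An active $X$ is a function of $(w,b,\zeta,H)$. Let $\psi(w,b,\zeta,H)$ be $\beta^{-s-1}\tilde f(X)$ truncated to $[-1,1]$, and define
$$
\Theta(\msg')=\E_{w,b,\zeta}\bigl(\E_H\,H(\msg')\,\psi(w,b,\zeta,H)\bigr)^2 .
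$$
The variables $H(\msg')$ are orthonormal, so by Bessel's inequality $\sum_{\msg'}\Theta(\msg')\le1$.

In the uniform case, the right-hand sides of the equations and all the signs $y$ are masked by independent uniform bits. The circuit and the procedure's input are then independent of $\msg$, and so is the function $\Theta$. Hence $\E\Theta(\msg)\le2^{-\ell}=o(\lambda^4)$.

In the noisy parity case, \eqref{eq:gain} holds with probability at least $5/6-o(1)$. The passive part of the expectation in \eqref{eq:gain} is nonpositive. On the active part $|Y|=\beta^{s+1}$, and truncating $\tilde f$ at that level can only increase $2Y\tilde f-\tilde f^2$. Therefore,
$$
\pi\beta^{2s+2}\,\E\varrho(2y\psi-\psi^2)\ge\lambda^2/31,
$$
and since $\pi\beta^{2s+2}\le1$, we get $\E\varrho y\psi\ge\lambda^2/62$. The factor $\varrho\cdot(-1)^o$ is bounded by $1$ and is a function of $(w,b,\zeta,o)$, which is independent of $H$. Thus
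$$
\lambda^2/62\le\E_{w,b,\zeta}\bigl|\E_HH(\msg)\psi\bigr|\le\Theta(\msg)^{1/2},
$$
so that $\Theta(\msg)\ge2\cdot10^{-4}\lambda^4$.

The distinguisher knows $\msg$, and $\Theta(\msg)$ is the mean of the bounded variable
$$
H(\msg)H'(\msg)\,\psi(w,b,\zeta,H)\,\psi(w,b,\zeta,H'),
$$
where $H'$ is an independent copy of $H$. It can be estimated to within $10^{-5}\lambda^4$, with probability $1-o(1)$, using $d^{O(1)}$ evaluations of $\tilde f$. Comparing the estimate with $10^{-4}\lambda^4$ separates the two cases with advantage $5/6-o(1)$. By \eqref{eq:parameters} the total running time is $d^{O(1)}\le2^{n^{\alpha_0}}$. This contradicts Assumption \ref{ass:LPN} and completes the proof of Theorem \ref{thm:main}.\qed

\appendix

\section{Efficient procedures revisited}\label{sec:positive}

We prove Proposition \ref{prop:positive}. The convex programs below need only be solved to an accuracy that is a small multiple of $\eps$, and we treat them as solved exactly.

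\subsubsection*{Giving up additivity}
This is confidence boosting by repetition, as in \cite{HS}. Let $\eps'=\eps/7$ and split the sample into $C\log(2/\delta)$ blocks of size $Cd^2/\eps$. For $f\in F_d$ and $u=f-f^*$, put ${\cal E}(f)=\E(u^2+2\xi u)$, and let $\hat{\cal E}(f)$ be its empirical version on a block. By convexity, ${\cal E}(f)\ge\|u\|_{L_2}^2$. Chebyshev's inequality, applied in an orthonormal basis with Conditions $(1)$ and $(3)$, shows that with probability at least $0.9$ a block is \emph{good}, in the sense that for all $f\in F_d$,
$$
|\hat{\cal E}(f)-{\cal E}(f)|\le\tfrac14\|u\|_{L_2}^2+\tfrac12\sqrt{\eps'}\|u\|_{L_2}\le\tfrac12({\cal E}(f)+\eps').
$$
With probability at least $1-\delta$ most blocks are good.

Compute the least squares solution in $F_d$ on each block. Select one whose empirical risk is within $3\eps'$ of the minimum on most blocks. A solution from a good block has ${\cal E}\le\eps'$; on every good block it has $\hat{\cal E}\le2\eps'$ while $\min\hat{\cal E}\ge-\eps'/2$, so it qualifies. Any solution that qualifies has $\hat{\cal E}\le3\eps'$ on some good block, and therefore ${\cal E}\le7\eps'=\eps$.

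\subsubsection*{Four moments}
Here we use robust gradient descent \cite{PSBR}. Let $|t|^2=\inr{t,\Sigma_0t}$, work modulo the kernel of $\Sigma_0$, and set ${\cal R}(t)=\E(\inr{t,X}-Y)^2$. The minimizer $t^*$ belongs to the part ${\cal K}$ of the simplex on which $|t|\le2L$. For $t\in{\cal K}$, the vector $2(\inr{t,X}-Y)X$ has mean $\nabla{\cal R}(t)$, and by H\"older's inequality its covariance is at most $C\Sigma_0$. From $N'\gtrsim\log(2/\delta')$ fresh observations, the polynomial-time estimator of \cite{Hop} produces $\hat\nabla$ whose error $e$, in the norm dual to $|\cdot|$, satisfies $e^2\lesssim(d+\log(2/\delta'))/N'$ with probability $1-\delta'$.

Let $t^+$ minimize $\langle\hat\nabla,t'-t\rangle+3|t'-t|^2$ over $t'\in{\cal K}$. Comparing with $t'=t+(t^*-t)/8$,
$$
{\cal R}(t^+)-{\cal R}(t)\le\tfrac18\inr{\nabla{\cal R}(t),t^*-t}+\tfrac1{16}|t^*-t|^2+\tfrac12e^2\le\tfrac18\bigl({\cal R}(t^*)-{\cal R}(t)\bigr)+\tfrac12e^2 .
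$$
Start at $0$ and take the smallest number of steps $I$ for which $(7/8)^IL^2\le\eps/2$. In the step that is followed by $i$ others, require $e^2\le(16/15)^i\eps/16$ with $\delta'=2^{-i-1}\delta$. With probability at least $1-\delta$, the final excess risk is at most $\eps/2+\frac{\eps}{32}\sum_{i\ge0}(14/15)^i\le\eps$. The number of observations used is
$$
\lesssim\frac1\eps\sum_{i\ge0}\Bigl(\frac{15}{16}\Bigr)^i\bigl(d+i+\log(2/\delta)\bigr)\lesssim\frac{d+\log(2/\delta)}{\eps},
$$
as required.\qed

\end{document}
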